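# How Long Must the Buffer Be? Emission-Free Error Bounds for Stochastic Gradient MCMC in State Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buffered stochastic gradients scale Bayesian inference in state space models (SSMs) by smoothing over a short window in place of the full series. The buffer must be long enough for the smoother to forget the ends of the window, and existing bounds suggest that observations can only shorten it. We ask how long it must be when only the latent dynamics are known. For a Gaussian autoregression in dimension $n$ with relaxation time $\tau$, there are three answers. For log-concave emissions, the forgetting time is $O(\tau)$ in every dimension, and the sharp dimension-free rate is given by a numerical radius. For arbitrary emissions and $n=1$, order $\tau^2/\log\tau$ steps suffice, and noisy phase measurements require that many. For $n\ge2$ and emissions that may depend on the previous observation, the worst case jumps to $\exp(\Theta(n\tau))$. The bounds for arbitrary emissions need no density, positivity or Lipschitz condition, and the lower bounds extend to every gradient estimator that reads only the window.

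## 1 Introduction

Gradient-based inference in an SSM requires the smoothing distribution of the latent states, which costs a full pass over the data. Stochastic gradient MCMC (SGMCMC) avoids this cost by drawing a short subsequence and passing messages only over a *buffer* of $B$ points on each side [1, 12]. Aicher, Ma, Foti and Fox [1] showed that the resulting error decays geometrically in $B$ when the smoothing kernels are contractions.

In the examples of [1], the contraction rate can be bounded from the transition model alone. The mixing constants of the transition matrix do this for hidden Markov models, and the norm of the transition matrix does it for linear Gaussian SSMs (LGSSMs). The same comparison is stated for log-concave models in [2]. This suggests that the latent dynamics determine a buffer size that is safe for every emission model, and that this size is the time the latent chain takes to relax.

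We show that the first suggestion is correct and that the second can fail by an exponential factor. For isotropic Gaussian dynamics with relaxation time $\tau$, the results are as follows.

| Emissions | Dimension | Worst-case buffer |
|---|---|---|
| log-concave | any | $\Theta(\tau)$ per factor $e$ of error |
| arbitrary | $n=1$ | $\Theta(\tau^2/\log\tau)$ |
| arbitrary, possibly autoregressive | $n\ge2$ | $\exp(\Theta(n\tau))$ |

The last lower bound uses an emission that depends on the previous observation, as in the autoregressive models of [1]. For memoryless emissions and $n\ge2$ we prove lower bounds of orders $\tau^2/\log\tau$ and $(\tau/2)^{n/2}$, but do not determine the exact order.

Emission-free forgetting rates are classical under two-sided bounds on the transition density [3, 5], which exclude Gaussian autoregressions. The rates in [7, 8, 11] cover such dynamics but involve the likelihood, and the general stability theorem of [18] is qualitative. For log-concave likelihoods, Whiteley [20] obtains dimension-free contraction for sampled linear diffusions with isotropic noise, at a rate set by the symmetric part of the drift. For *predicting observations*, short windows suffice under arbitrary emissions [13, 15]. Our lower bounds show that smoothing behaves very differently.

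Our bounds for arbitrary emissions swap segments of two independent posterior draws. Such swaps go back to Karlin and McGregor [10], disagreement couplings [17] and cluster swapping [16]. Independent copies of the conditioned chain also appear in [11, 18]. Here the probability of a swap does not involve the emission, and on average each draw is distributed as the prior. The emission therefore drops out of the problem. The log-concave bound uses exponential weights, as in [6] and in the analysis of posterior modes in [21]. The exponential lower bound combines the hidden-sign mechanism of Kaijser's counterexample [9] with a shy coupling [4, 14].

To our knowledge, the new contributions are (i) a geometric bound for Gaussian dynamics that is uniform over all emissions, (ii) its sharp order in dimension one, (iii) the exponential jump in dimension two, and (iv) the sharp rate for log-concave emissions under general stable dynamics.

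Section 2 reviews the model and the estimator, and Section 3 defines the worst-case problem. Section 4 states and proves the main theorems. Section 5 gives the models that attain the bounds. Proofs of lemmas are in the Supplement.

## 2 Background

### 2.1 State Space Models with Gaussian Dynamics

Let $A$ be a real $n\times n$ matrix with spectral radius below one, and let $Q\succ0$. We consider
$$x_t=Ax_{t-1}+\varepsilon_t,\qquad y_t\sim G_t(\cdot\mid x_t,y_{t-1}),\qquad t=1,\dots,T, \tag{1}$$
where $\varepsilon_t\sim\mathcal N(0,Q)$ is independent of the past. The state $x_0$ has the stationary law $\mathcal N(0,\Sigma_\infty)$, and $y_0$ is drawn from any kernel given $x_0$. Replacing $x_t$ by $Q^{-1/2}x_t$, we take $Q=I$ unless stated otherwise.

The emissions $G_t$ are arbitrary kernels into a standard Borel space. They are *memoryless* if they do not depend on $y_{t-1}$. They are *log-concave* if they have densities that, for the observed data, equal $e^{-U_t(x_t)}$ with $U_t$ convex and finite on some open set.

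### 2.2 Buffered Stochastic Gradients

Fix a subsequence $\mathcal S=\{t_1,\dots,t_S\}$ of consecutive times and put $t_0=t_1-1$. For $B\ge1$, the buffered subsequence is
$$\mathcal S^*=\{l,\dots,r\}\subset\{0,\dots,T\},\qquad l=t_0-B,\quad r=t_S+B.$$
It has $m=S+2B+1$ points. Let $\gamma$ and $\tilde\gamma$ be the laws of $x_{l:r}$ given $y_{0:T}$ and given $y_{l:r}$, respectively. Subscripts denote marginals. For memoryless emissions, $\tilde\gamma$ is what the algorithm of [1] computes with a stationary initial law.

Let $h_t$ be the gradient in the parameters of the $t$-th term of the complete-data loglikelihood. Up to a common prior term, the unbiased and buffered estimators of [1] are
$$\bar g=\frac TS\sum_{t\in\mathcal S}\gamma(h_t),\qquad \tilde g=\frac TS\sum_{t\in\mathcal S}\tilde\gamma(h_t).$$

The two posteriors have the same local structure. Let $k(u,v)=\exp(v\cdot Au-|Au|^2/2)$, which is the transition density divided by the standard normal density. Disintegrate
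$$\mathcal N(0,I)(dx)\,G_t(dy\mid x,y')=G_t^\circ(dy\mid y')\,\nu_t(dx\mid y',y).$$
Step $t$ of (1) is then $G^\circ_t(dy_t\mid y_{t-1})\,\nu_t(dx_t\mid y_{t-1},y_t)\,k(x_{t-1},x_t)$. Conditioning on the observations shows that both $\gamma$ and $\tilde\gamma$ are proportional to measures of the form
$$\alpha(dx_l)\prod_{t=l+1}^{r}k(x_{t-1},x_t)\,\nu_t(dx_t)\;\beta(x_r). \tag{2}$$
They share the measures $\nu_t$ and differ only in the boundary messages $\alpha,\beta$.

## 3 General Framework

### 3.1 Worst-Case Buffer Error

We measure the error by
$$\mathcal E=\|\gamma_{t_0:t_S}-\tilde\gamma_{t_0:t_S}\|_{TV},\qquad \|\mu-\mu'\|_{TV}=\sup_F|\mu(F)-\mu'(F)|.$$
Expectations $\mathbb E$ are over data drawn from (1). This error controls the gradient without any Lipschitz assumption.

**Lemma 1.** *If $\mathbb E|h_t|^2\le M^2$ for all $t\in\mathcal S$, then $\mathbb E|\bar g-\tilde g|\le 2TM\,(\mathbb E\,\mathcal E)^{1/2}$.*

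Let $B_{\min}$ be the least $B$ such that $\mathbb E\,\mathcal E\le1/4$ for every emission, every $T$ and every subsequence with $S=1$. It depends only on $A$.

### 3.2 Time Scales of the Dynamics

The *relaxation time* is
$$\tau=\max_{|z|=1}\|(zI-A)^{-1}\|.$$
The spectral density of $x$ has norm at most $\tau^2$, so the covariance matrix of any block of the chain is at most $\tau^2I$. We call the dynamics *isotropic* if $A=aI$ with $1/2\le a<1$. In that case $\tau=1/(1-a)$.

For log-concave emissions we also need $\omega$ and $\rho\in[0,1)$, defined by
$$\frac{2\rho}{1+\rho^2}=\omega=\max_{v\in\mathbb C^n\setminus\{0\}}\frac{2|v^*Av|}{|v|^2+|Av|^2}. \tag{3}$$
Thus $\omega$ is the numerical radius of $2(I+A^TA)^{-1/2}A(I+A^TA)^{-1/2}$. We have $\omega<1$, because equality would force an eigenvalue of modulus one. For isotropic dynamics, $\rho=a$.

**Lemma 2.** $1-1/\tau\le\rho\le\tau/(\tau+1)$.

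## 4 Emission-Free Error Bounds

The upper bounds below hold for all $S$, $B$ and $T$. The lower bounds in Theorems 1 and 2 hold for every window with $l\ge\tau+1$ that is followed by sufficiently many observations.

**Theorem 1 (dimension one).** *Let $n=1$ and $A=a\in[1/2,1)$. For every emission,*
$$\mathbb E\,\mathcal E\le10\exp\Big(-\frac{B\log\tau}{64\,\tau^2}\Big).$$
*Conversely, there are absolute constants $c,\tau_0>0$ with the following property. For $\tau\ge\tau_0$, some time-homogeneous memoryless emission with a smooth positive density has $\mathbb E\,\mathcal E\ge1/2$ whenever $m\le c\tau^2/\log\tau$. Hence $B_{\min}=\Theta(\tau^2/\log\tau)$ as $\tau\to\infty$.*

**Theorem 2 (any dimension).** *Let $D=\operatorname{tr}\Sigma_\infty$. For every emission,*
$$\mathbb E\,\mathcal E\le4\exp\Big(-\frac{DB}{2\tau^2}\Big)+2\exp\big(-Be^{-32\|A\|D}\big). \tag{4}$$
*For isotropic dynamics this is at most $6\exp(-Be^{-32n\tau})$.*

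*Conversely, let the dynamics be isotropic and $n\ge2$. Some time-homogeneous emission has $\mathbb E\,\mathcal E\ge1/3$ whenever $m\le2^{(n-1)\tau/14}/272$. Hence $\log B_{\min}=\Theta(n\tau)$ for large $\tau$, uniformly in $n\ge2$. Some time-homogeneous memoryless emission has $\mathbb E\,\mathcal E\ge1/3$ whenever $m\le(\tau/2)^{n/2}/272$.*

Under log-concavity, the bound holds for every data sequence and its rate does not depend on dimension. Write $\mathcal W_p$ for the Wasserstein distance. Let $\epsilon_p$ be the $\mathcal W_p$ distance between the laws of $(x_l,x_r)$ under $\gamma$ and $\tilde\gamma$.

**Theorem 3 (log-concave emissions).** *Let $\rho<L<1$ and $\kappa=1-\omega(L+L^{-1})/2$, so that $\kappa>0$. For every log-concave emission, every data sequence, every $p\ge1$ and every $t\in\mathcal S$,*
$$\mathcal W_p(\gamma_{t-1:t},\tilde\gamma_{t-1:t})\le\frac{2\max\{1,\|A\|\}}{\kappa}\,L^{B-1}\epsilon_p. \tag{5}$$
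*The threshold $\rho$ is sharp for the dynamics $A\oplus A$, which have the same $\rho$. It is sharp for $A$ itself when the maximum in (3) is attained at a real vector. In these cases, for each $s\in(0,\rho)$, some LGSSM with infinitely many observations has root-mean-square error of order at least $s^B$ in the posterior mean.*

For Lipschitz gradient terms, (5) gives a gradient error $O(L^B)$ by Kantorovich–Rubinstein duality, as in [1, Lemma 1].

Section 4.1 removes the emission from the problem, and Section 4.2 treats the log-concave case. Section 4.3 combines these tools with the examples of Section 5.

### 4.1 Swapping Posterior Draws

Given $y$, draw $x\sim\gamma$ and $x'\sim\tilde\gamma$ independently. Put
$$d_t=x_t-x_t',\qquad J_t=d_t\cdot Ad_{t-1},\qquad q_t=\min\{1,e^{-J_t}\}.$$
The two draws can exchange roles between times $t-1$ and $t$ with probability $q_t$. One exchange in each buffer isolates the subsequence from both boundary messages.

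**Lemma 3.** *Let $\Phi_B$ be the supremum of $\mathbb E\prod_{t=1}^B(1-q_t)$ over all couplings of two copies $x_{0:B},x'_{0:B}$ of the stationary latent chain. Then $\mathbb E\,\mathcal E\le2\Phi_B$ for every emission.*

The remaining question is how long two copies of the prior can be kept apart. On the line they must keep their order, which forces one of their time averages to be atypical. In the plane they can circle each other.

### 4.2 Weighted Contraction

By (2), $\gamma$ and $\tilde\gamma$ have the same conditional law $\mu^{u,v}$ of $x_{l+1:r-1}$ given $x_l=u$ and $x_r=v$.

**Lemma 4.** *In the setting of Theorem 3, $\mu^{u,v}$ and $\mu^{u',v'}$ can be coupled so that almost surely, for all $l<t<r$,*
$$|x_t-x'_t|\le\kappa^{-1}\big(L^{t-l-1}|A(u-u')|+L^{r-t-1}|v-v'|\big).$$

### 4.3 Proof of Main Theorems

*Proof of Theorem 1.* Fix a coupling as in Lemma 3 and a number $\lambda>0$. The sum $\sum_{t=0}^Bx_t$ is centred Gaussian with variance at most $(B+1)\tau^2\le2B\tau^2$, and the same holds for $x'$. Therefore
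$$\Pr\Big(\Big|\sum_{t=0}^Bd_t\Big|>\lambda B\Big)\le4\exp\Big(-\frac{\lambda^2B}{16\tau^2}\Big).$$
Suppose that this event does not occur and that $\prod_t(1-q_t)\ne0$. Then every $J_t$ is positive, so all the $d_t$ have the same sign. It follows that
$$\sum_{t=1}^B\sqrt{J_t}\le\sum_{t=1}^B\frac{|d_{t-1}|+|d_t|}2\le\Big|\sum_{t=0}^Bd_t\Big|\le\lambda B.$$
At least $B/2$ indices therefore have $J_t\le4\lambda^2$, and $\prod_t(1-q_t)\le\exp(-\tfrac B2e^{-4\lambda^2})$. Taking $\lambda^2=\tfrac14\log\tau$ gives
$$\Phi_B\le4\exp\Big(-\frac{B\log\tau}{64\tau^2}\Big)+\exp\Big(-\frac B{2\tau}\Big)\le5\exp\Big(-\frac{B\log\tau}{64\tau^2}\Big).$$
Lemma 3 gives the upper bound. The converse is Lemma 5. ∎

*Proof of Theorem 2.* The norm $|x_{0:B}|$ is a $\tau$-Lipschitz function of a standard Gaussian vector, with mean at most $\sqrt{D(B+1)}$. By Gaussian concentration, it exceeds $2\sqrt{D(B+1)}$ with probability at most $e^{-DB/(2\tau^2)}$. If neither copy exceeds this level, then
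$$\sum_{t=1}^B\max\{J_t,0\}\le\|A\|\,|d_{0:B}|^2\le32\|A\|DB.$$
Jensen's inequality then gives $\sum_tq_t\ge Be^{-32\|A\|D}$. Since $\prod_t(1-q_t)\le\exp(-\sum_tq_t)$, Lemma 3 yields (4).

In the isotropic case, $n\tau/2\le D\le n\tau$ and $D/(2\tau^2)\ge1/(4\tau)\ge e^{-32n\tau}$, which gives the simplified bound. The converses follow by applying Lemma 6 to the two emissions of Section 5.2. ∎

*Proof of Theorem 3.* For times between $t_0$ and $t_S$, both exponents in Lemma 4 are at least $B-1$. So the $(t-1,t)$ marginals of $\mu^{u,v}$ and $\mu^{u',v'}$ are within $\mathcal W_p$ distance
$$2\kappa^{-1}\max\{1,\|A\|\}\,L^{B-1}\,|(u,v)-(u',v')|.$$
Integrate over an optimal coupling of the endpoints, using convexity of the transport cost [19, Theorem 4.8]. This gives (5). Sharpness is Lemma 8. ∎

#### 4.3.1 Relaxations of Assumptions

The bound (5) uses only the form (2) and the inequality $\omega<1$. It therefore holds for any initial law in the buffer, and for unstable $A$ with no eigenvalue on the unit circle. Theorems 1 and 2 are averages under the model, and their proofs use that assumption to identify the laws of the two posterior draws.

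## 5 Example Models

### 5.1 Phase Observations

Let $n=1$ and observe
$$y_t=(x_t+\xi_t)\bmod\lambda,\qquad \xi_t\overset{iid}{\sim}\mathcal N(0,1),\qquad\lambda=16\sqrt{\log\tau}.$$
This is a scalar LGSSM read on a circle. The increments of the signal are easy to recover, but its winding number is visible only through the weak pull towards zero.

**Lemma 5.** *There are absolute constants $c,\tau_0>0$ such that, if $\tau\ge\tau_0$, $m\le c\tau^2/\log\tau$, $t\in\mathcal S$ and $t+\tau^2\le T$, then*
$$\mathbb E\|\gamma_t-\tilde\gamma_t\|_{TV}\ge\tfrac12,\qquad\mathbb E|\gamma(x_t)-\tilde\gamma(x_t)|^2\ge1.$$

### 5.2 Hidden Signs

In the next two models the dynamics are isotropic, and $y_s$ determines two distinct points $c_s\pm w_s$, one of which is $x_s$. Fix $t\in\mathcal S$ and $\eta>0$, and consider two properties.

- **(a)** No function of $y_{l:r}$ equals $x_t$ with probability greater than $\frac12+m\eta$.
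- **(b)** For each $s>l$, some function of $(x_s,y_{s-1},y_s)$ equals $x_{s-1}$ with probability at least $1-\eta$.

**Lemma 6.** *Assume (a), (b) and $m\le1/(272\eta)$. Modify the emission so that, independently at each time with probability $16\eta$, it also reports $x_s$. Then $\mathbb E\|\gamma_t-\tilde\gamma_t\|_{TV}\ge1/3$ for all large $T$.*

**A memoryless emission.** Let $y_s=\pm x_s$ with independent fair signs, as in real phase retrieval. Property (a) follows from the symmetry $x\mapsto-x$. For (b), choose whichever of $\pm y_{s-1}$ has positive inner product with $x_s$. This fails with probability
$$\Pr(x_s\cdot x_{s-1}\le0)\le\mathbb E\,e^{-a^2|x_{s-1}|^2/2}=(1-a^2)^{n/2}\le(2/\tau)^{n/2}.$$
So we may take $\eta=(2/\tau)^{n/2}$.

**An autoregressive emission.** The two candidates above meet at the origin. An emission that remembers $y_{t-1}$ can keep them apart when $n\ge2$.

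Let $c_0,w_0$ be independent $\mathcal N(0,\Sigma_\infty/2)$ vectors and let $\sigma_0$ be an independent fair sign. Set $x_0=c_0+\sigma_0w_0$ and $y_0=(c_0,w_0)$. Given $y_{t-1}=(c,w)$ and $x_t$, let $\Pi$ be the orthogonal projection onto the line through $w$, and proceed as follows.

1. Put $v=x_t-ac$. Draw $\sigma_t\in\{\pm1\}$ with $\Pr(\sigma_t=\sigma)\propto\exp(a\sigma\,w\cdot v)$.
2. Put $e=v-a\sigma_tw$.
3. Emit $y_t=(c_t,w_t)$, where $c_t=ac+\Pi e$ and $w_t=aw+\sigma_t(I-\Pi)e$.

Then $x_t=c_t+\sigma_tw_t$. The two candidates receive equal noise along the line joining them and opposite noise across it. The opposite noise replaces the separation lost to the contraction.

**Lemma 7.** *If $n\ge2$ and $l\ge\tau+1$, this emission satisfies (a) and (b) with $\eta=2^{-(n-1)\tau/14}$.*

### 5.3 Linear Gaussian SSM

Suppose $\omega>0$. Identify two independent copies of the latent chain with one chain in $\mathbb C^n$. Let $v$ attain the maximum in (3), fix $s\in(0,\rho)$, and define
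$$\zeta=s\,\frac{v^*Av}{|v^*Av|},\qquad b=-(I+A^TA-\zeta^{-1}A-\zeta A^T)v,\qquad R=v^*b.$$
Since $s+s^{-1}>2/\omega$,
$$R=(s+s^{-1})|v^*Av|-|v|^2-|Av|^2>0.$$
Observe $y_t=b^*x_t+\sqrt R\,\xi_t$ for $t\in\mathbb Z$, where the real and imaginary parts of the $\xi_t$ are independent standard normals. If $v$ is real, take everything real and use one copy of the chain.

**Lemma 8.** *In this LGSSM there is $c>0$ such that $\mathbb E|\gamma(x_{t_S})-\tilde\gamma(x_{t_S})|^2\ge c\,s^{2B}$ for all $B$. The forward smoothing kernel is linear with eigenvalue $\zeta$.*

For example, in the original coordinates let
$$A=\begin{pmatrix}0&\delta\\0&0\end{pmatrix},\qquad Q=\begin{pmatrix}\delta^2/\lambda^2&0\\0&1\end{pmatrix}.$$
Whitening replaces the entry $\delta$ by $\lambda$. The maximizer in (3) is then $(\sqrt{1+\lambda^2},1)$, and $\rho=\lambda/(1+\sqrt{1+\lambda^2})$. Latent states two steps apart are independent, and the original matrix has arbitrarily small norm. Yet the smoothing rate can be arbitrarily close to one. The comparison with the prior kernel in [1, Lemma 4] and [2, Theorem 3] therefore needs an additional hypothesis when $n\ge2$.

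### 5.4 Lower Bounds for Gradients

In Sections 5.1 and 5.2, the error in the posterior mean of $x_t$ is bounded below by an absolute constant in mean square. For phase observations this is part of Lemma 5. For hidden signs, the error equals $2|w_t|\,\|\gamma_t-\tilde\gamma_t\|_{TV}$, and $|w_t|^2$ stochastically dominates a $\chi_1^2$ variable. Hence $\Pr(|w_t|\le0.1)\le0.08$, and the expected error is at least $0.2\,(1/3-0.08)>1/20$.

To obtain a gradient error, append an observation $o_t\sim\mathcal N(\vartheta\cdot x_t,1)$ and differentiate at $\vartheta=0$. The posteriors are unchanged and $h_t=o_tx_t$. For $S=1$, the mean-square error of $\tilde g/T$ therefore equals that of the posterior mean. Since $\tilde g=\mathbb E[\bar g\mid y_{l:r}]$, no function of the window approximates $\bar g$ better in mean square.

## 6 Conclusions

Linear Gaussian dynamics always determine a buffer size that is safe for every emission. Under log-concavity, the forgetting time is at most of the order of the relaxation time. Without log-concavity, the worst case is nearly its square in dimension one and exponential in higher dimensions.

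A short pilot run may not detect the problem. The rule in [1] compares one buffer with a longer one. In the models of Section 5.2, any buffer with $m\ll1/\eta$ returns nearly the uniform law on the two candidates. Two such buffers agree with each other while both are wrong.

The main open case is that of memoryless emissions with $n\ge2$, where our upper and lower bounds do not match. We conjecture that the worst case for isotropic dynamics in fixed dimension is $\tau^{\max\{2,n/2\}}$, up to logarithmic factors.

## References

[1] C. Aicher, Y.-A. Ma, N. J. Foti and E. B. Fox. Stochastic gradient MCMC for state space models. arXiv:1810.09098.

[2] C. Aicher, S. Putcha, C. Nemeth, P. Fearnhead and E. B. Fox. Stochastic gradient MCMC for nonlinear state space models. arXiv:1901.10568.

[3] R. Atar and O. Zeitouni. Exponential stability for nonlinear filtering. *Ann. Inst. H. Poincaré Probab. Statist.* 33, 1997.

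[4] I. Benjamini, K. Burdzy and Z.-Q. Chen. Shy couplings. *Probab. Theory Related Fields* 137, 2007.

[5] P. Chigansky and R. Liptser. Stability of nonlinear filters in nonmixing case. *Ann. Appl. Probab.* 14, 2004.

[6] J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 1973.

[7] R. Douc, G. Fort, E. Moulines and P. Priouret. Forgetting of the initial distribution for hidden Markov models. arXiv:math/0703836.

[8] R. Douc, E. Moulines and Y. Ritov. Forgetting of the initial condition for the filter in general state-space hidden Markov chain: a coupling approach. arXiv:0712.0285.

[9] T. Kaijser. A limit theorem for partially observed Markov chains. *Ann. Probab.* 3, 1975.

[10] S. Karlin and J. McGregor. Coincidence probabilities. *Pacific J. Math.* 9, 1959.

[11] M. L. Kleptsyna and A. Yu. Veretennikov. On discrete time ergodic filters with wrong initial data. *Probab. Theory Related Fields* 141, 2008.

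[12] Y.-A. Ma, N. J. Foti and E. B. Fox. Stochastic gradient MCMC methods for hidden Markov models. arXiv:1706.04632.

[13] S. Park and S. Tu. Short-context prediction in continuous-state dynamical systems. arXiv:2612.21956.

[14] M. N. Pascu and I. Popescu. Shy and fixed-distance couplings of Brownian motions on manifolds. *Stochastic Process. Appl.* 126, 2016.

[15] V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. *STOC*, 2018.

[16] S. Sheffield. Random surfaces. *Astérisque* 304, 2005.

[17] J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Comm. Math. Phys.* 152, 1993.

[18] R. van Handel. The stability of conditional Markov processes and Markov chains in random environments. *Ann. Probab.* 37, 2009.

[19] C. Villani. *Optimal Transport: Old and New.* Springer, 2009.

[20] N. Whiteley. Dimension-free Wasserstein contraction of nonlinear filters. arXiv:1708.01582.

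[21] N. Whiteley, M. W. Jones and A. P. F. Domanski. The Viterbi process, decay-convexity and parallelized maximum a-posteriori estimation. arXiv:1810.04115.

# Supplement

## A Proof of Lemmas in Sections 3 and 4

*Proof of Lemma 1.* Given $y$, couple $x\sim\gamma_{t_0:t_S}$ and $x'\sim\tilde\gamma_{t_0:t_S}$ so that they differ with probability $\mathcal E$. Both $(x,y_{l:r})$ and $(x',y_{l:r})$ have the law given by the model. By Cauchy–Schwarz,
$$\mathbb E|\gamma(h_t)-\tilde\gamma(h_t)|\le\mathbb E\big[(|h_t(x)|+|h_t(x')|)\mathbf 1_{x\ne x'}\big]\le2M(\mathbb E\,\mathcal E)^{1/2}.$$
Sum over $t\in\mathcal S$ and multiply by $T/S$. ∎

*Proof of Lemma 2.* If $\omega=0$, then $A=0$ and the claim is immediate. Otherwise, for a unit vector $v$, put $\varphi=|v^*Av|$ and
$$\delta^2=\min_{|z|=1}|Av-zv|^2=1+|Av|^2-2\varphi\ge(1-\varphi)^2.$$
Then $\min_v\delta=1/\tau$, and (3) gives $(1-\rho)^2/\rho=\min_v\delta^2/\varphi$.

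Since $\varphi\le1+\delta$, this minimum is at least $1/(\tau(\tau+1))$. At a minimizer of $\delta$ we have $\varphi\ge1-1/\tau$, so for $\tau>1$ the minimum is at most $1/(\tau(\tau-1))$. These two numbers are the values of the decreasing function $(1-\rho)^2/\rho$ at $\tau/(\tau+1)$ and $1-1/\tau$. For $\tau\le1$ the lower bound on $\rho$ is trivial. ∎

*Proof of Lemma 3.* Condition on $y$ and draw $x\sim\gamma$ and $x'\sim\tilde\gamma$ independently. Call $(t-1,t)$ bond $t$. Given $(x,x')$, mark each bond independently with probability $q_t$. Define
$$K_t^{=}=k(x_{t-1},x_t)\,k(x'_{t-1},x'_t),\qquad K_t^{\times}=k(x_{t-1},x'_t)\,k(x'_{t-1},x_t).$$
Then $K_t^\times/K_t^{=}=e^{-J_t}$. By (2), the joint law of the two paths and the marks has the following factors.

- A marked bond contributes $\min\{K_t^=,K_t^\times\}$. This is unchanged if the two paths are swapped at either end of the bond, or at both.
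- An unmarked bond contributes $K_t^=-\min\{K_t^=,K_t^\times\}$. This is unchanged if they are swapped at both ends.
- Each interior time contributes the symmetric measure $\nu_t\otimes\nu_t$.
- All remaining factors involve only times $l$ and $r$.

Let $Z$ be the event that some bond in $\{l+1,\dots,t_0\}$ and some bond in $\{t_S+1,\dots,r\}$ are marked. On $Z$, let $i$ be the last marked bond in the first set and $j$ the first marked bond in the second. Swap $x_t$ and $x_t'$ for $i\le t<j$, keeping all marks.

This is an involution of $Z$ that preserves every factor above and exchanges $x_{t_0:t_S}$ with $x'_{t_0:t_S}$. Hence, for every measurable $F$,
$$\Pr(x_{t_0:t_S}\in F,\,Z\mid y)=\Pr(x'_{t_0:t_S}\in F,\,Z\mid y).$$
It follows that
$$\mathcal E\le\Pr(Z^c\mid y)\le\mathbb E\Big[\prod_{t=l+1}^{t_0}(1-q_t)+\prod_{t=t_S+1}^{r}(1-q_t)\,\Big|\,y\Big].$$
Now average over $y$. By the tower property, each of $x$ and $x'$ has the law of the stationary latent chain. Each product therefore has expectation at most $\Phi_B$. ∎

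*Proof of Lemma 4.* First assume that the gradients $\nabla U_t$ are Lipschitz. The density of $\mu^{u,v}$ is proportional to $e^{-\mathcal U}$, where
$$\mathcal U=\tfrac12\sum_{t=l+1}^r|x_t-Ax_{t-1}|^2+\sum_{t=l+1}^{r-1}U_t(x_t),\qquad x_l=u,\quad x_r=v.$$
This function is strongly convex in $x_{l+1:r-1}$. Run the Langevin diffusions for $\mu^{u,v}$ and $\mu^{u',v}$ from the same point with the same Brownian motion. Their difference satisfies
$$\dot d_t=-(I+A^TA)d_t+Ad_{t-1}+A^Td_{t+1}-\big(\nabla U_t(x_t)-\nabla U_t(x'_t)\big),$$
with $d_l=u-u'$ and $d_r=0$.

Put $e_t=L^{-(t-l-1)}d_t$ for $l<t<r$ and $e_t=0$ otherwise. Let $N^2=\sum_t(|e_t|^2+|Ae_t|^2)$. Parseval's identity and (3) give
$$\Big|\sum_te_t\cdot Ae_{t-1}\Big|\le\tfrac\omega2N^2.$$
Using convexity of each $U_t$, we obtain
$$\tfrac12\tfrac{d}{ds}|e|^2\le-N^2+(L+L^{-1})\sum_te_t\cdot Ae_{t-1}+e_{l+1}\cdot A(u-u')\le-\kappa N^2+N|A(u-u')|.$$
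Since $N\ge|e|$, the right side is negative whenever $|e|>|A(u-u')|/\kappa$. As $e$ starts at zero, $|e|\le|A(u-u')|/\kappa$ at all times. Each diffusion converges in law to its target. Any weak limit of their joint laws is therefore a coupling with
$$|d_t|\le\kappa^{-1}L^{t-l-1}|A(u-u')|.$$

To change $v$ to $v'$, repeat the argument with $e_t=L^{-(r-t-1)}d_t$. The boundary term is now $Ae_{r-1}\cdot(v-v')\le N|v-v'|$. Gluing the two couplings gives the stated bound.

For general convex $U_t$, pass to the lower semicontinuous version, which changes the density only on a null set, and use its Moreau envelopes. They have Lipschitz gradients, increase to $U_t$, and share an affine lower bound. The corresponding measures converge by dominated convergence, and the bound passes to a weak limit of the couplings. ∎

## B Proof of Lemmas in Section 5

*Proof of Lemma 5.* Throughout, $o(1)$ refers to $\tau\to\infty$.

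*The full data locate $x_t$.* Let $z_s=x_s+\xi_s$, $N=\lceil\tau^2\rceil$ and $I=\{t,\dots,t+N-1\}$. Each increment of $z$ is centred Gaussian with variance $2/(1+a)+2\le4$. Let $F$ be the event that some increment within $I$ has modulus at least $\lambda/2$. Then
$$\Pr(F)\le2Ne^{-\lambda^2/32}\le4\tau^{-6}.$$
Lift the increments of $y$ to $[-\lambda/2,\lambda/2)$ and sum them to form a path $\hat z$ on $I$ with $\hat z_t=0$. Put $\hat x=-N^{-1}\sum_{s\in I}\hat z_s$. Outside $F$,
$$\hat x-x_t=\xi_t-N^{-1}\sum_{s\in I}z_s.$$
The right side is centred Gaussian with variance at most $1+\tau^2/N\le2$. We also have $|\hat x|\le N\lambda/2$ and $\mathbb Ex_t^4\le3\tau^2$. Consequently
$$\Pr(|\hat x-x_t|\ge\lambda/2)=o(1),\qquad\mathbb E|\hat x-x_t|^2\le2+o(1). \tag{B.1}$$

*The window does not.* Let $\tilde x$ be any function of $y_{l:r}$. Regard $Z=\{|\tilde x-x_t|<\lambda/2\}$ as a set of values of $(x_{l:r},\xi_{l:r})$. Let $Z_j$ be its translate obtained by adding $j\lambda$ to every coordinate of $x_{l:r}$. Such translations preserve $y_{l:r}$, so the sets $Z_j$, $j\in\mathbb Z$, are disjoint.

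If $\Sigma$ is the covariance of $x_{l:r}$, then
$$\mathbf 1^T\Sigma^{-1}\mathbf 1=1-a^2+(m-1)(1-a)^2\le(2\tau+m)/\tau^2.$$
Cauchy–Schwarz applied to the Gaussian likelihood ratio gives
$$\Pr(Z)^2\le\Pr(Z_j)\exp\big(j^2\lambda^2(2\tau+m)/\tau^2\big).$$
For small $c$ and large $\tau$, the exponent is at most one for all $|j|\le22$. Summing over these $j$ gives $45\Pr(Z)^2\le e$, so $\Pr(Z)\le1/4$.

Since $\tilde x$ was arbitrary, the largest $\tilde\gamma_t$-mass of an open interval of length $\lambda$ has expectation at most $1/4$. By (B.1), the interval centred at $\hat x$ has expected $\gamma_t$-mass $1-o(1)$. This proves the total variation bound.

Taking $\tilde x=\tilde\gamma(x_t)$ shows that $\mathbb E|\tilde\gamma(x_t)-x_t|^2\ge3\lambda^2/16$. By orthogonality of conditional expectations and (B.1),
$$\mathbb E|\gamma(x_t)-\tilde\gamma(x_t)|^2\ge3\lambda^2/16-2-o(1)\ge1$$
for large $\tau$. ∎

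*Proof of Lemma 6.* From the full data, take the first reported state at or after time $t$ and apply (b) backwards to obtain an estimate $\hat x$ of $x_t$. The reporting times are independent of the states and the original observations, and the expected wait is at most $1/(16\eta)$. Hence $\Pr(\hat x\ne x_t)\le1/16+o(1)$ as $T\to\infty$.

The window contains a report with probability at most $16m\eta$. By (a), any estimate from the window is correct with probability at most $1/2+17m\eta\le9/16$. This also bounds the expected mass of the largest atom of $\tilde\gamma_t$. Therefore
$$\mathbb E\big[\gamma_t(\{\hat x\})-\tilde\gamma_t(\{\hat x\})\big]\ge\tfrac{15}{16}-\tfrac9{16}-o(1),$$
which exceeds $1/3$ for large $T$. ∎

*Proof of Lemma 7.* We show by induction that $\sigma_t$ is a fair sign given $y_{0:t}$. This holds at time zero.

Assume it at time $t-1$ and condition on $y_{0:t-1}$. Then $v=a\sigma_{t-1}w+\varepsilon_t$, so Step 1 draws $\sigma_t$ from the conditional law of $\sigma_{t-1}$ given $v$. Thus $(\sigma_t,v)$ has the same law as $(\sigma_{t-1},v)$. In particular, $\sigma_t$ is fair, and $e$ is standard normal and independent of it.

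The vectors $\Pi e$ and $(I-\Pi)e$ are independent, and the latter is symmetric. So $(\Pi e,\sigma_t(I-\Pi)e)$ is independent of $\sigma_t$, which completes the induction. The same calculation gives
$$|w_t|^2=a^2|w_{t-1}|^2+\chi_t,\qquad\chi_t\overset{iid}{\sim}\chi^2_{n-1}.$$

Let $f_\pm$ be the densities of $\mathcal N(\pm aw_{t-1},I)$. Given $v$ and $y_{0:t-1}$, the signs $\sigma_t$ and $\sigma_{t-1}$ are independent with the same law. Hence
$$\Pr(\sigma_t\ne\sigma_{t-1}\mid y_{0:t-1})=\int\frac{f_+f_-}{f_++f_-}\le\int\sqrt{f_+f_-}=e^{-a^2|w_{t-1}|^2/2}.$$
Take expectations, and use the recursion for $|w_t|^2$ and the inequality $1+u\ge2^u$ on $[0,1]$. This gives
$$\Pr(\sigma_t\ne\sigma_{t-1})\le\prod_{j=1}^{t-1}(1+a^{2j})^{-(n-1)/2}\le2^{-\frac{n-1}2\sum_{j=1}^{t-1}a^{2j}}.$$
For $t-1\ge\tau$ and $a\ge1/2$, the sum is at least $\frac{a^2}{1+a}(1-e^{-2})\tau\ge\tau/7$. So the sign changes with probability at most $\eta$ at each such step.

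Guessing $\sigma_{s-1}=\sigma_s$ proves (b). For (a), note that $\sigma_r$ is fair given $y_{0:r}$, and that $\sigma_t=\sigma_r$ except with probability at most $m\eta$. ∎

*Proof of Lemma 8.* Shift time so that $t_S=0$. On $\ell^2(\mathbb Z;\mathbb C^n)$, define
$$(Hz)_t=(I+A^TA+bb^*/R)z_t-Az_{t-1}-A^Tz_{t+1}.$$
This is the posterior precision. It is self-adjoint and satisfies $H\succeq\tau^{-2}I$. The Wiener smoother is the convolution $\mathbb E[x\mid y]=H^{-1}(by/R)$.

By the definitions of $b$ and $R$, the sequence $\zeta^tv$ solves the homogeneous equation. Put $z_t=\zeta^tv$ for $t\ge0$. Extend it to $t<0$ by the square-summable solution of $(Hz)_t=0$, $t<0$. This solution exists because the compression of $H$ to negative times is also bounded below.

Then $Hz$ is supported at time zero, with some value $u\ne0$. Self-adjointness gives
$$u^*\,\mathbb E[x_0\mid y]=\sum_{j\in\mathbb Z}\frac{z_j^*b}{R}\,y_j,$$
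and the coefficient of $y_j$ is $\bar\zeta^{\,j}$ for $j\ge0$.

The noise $\xi_{B+1}$ is independent of the window, of $x$, and of all other noise variables. It enters this sum with coefficient $\sqrt R\,\bar\zeta^{\,B+1}$. Therefore
$$|u|^2\,\mathbb E|\gamma(x_0)-\tilde\gamma(x_0)|^2\ge R\,s^{2B+2}.$$

Finally, changing $x_0$ by $v$ changes $\mathbb E[x_t\mid x_0,y]$, $t\ge1$, by the unique square-summable solution of $(Hz)_t=0$, $t\ge1$, with $z_0=v$. That solution is $\zeta^tv$, so the linear part of the forward smoothing kernel has eigenvalue $\zeta$. ∎
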